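# The Worst-Case Error of the Recursive Fréchet Mean on the Grassmannian and a Rearrangement Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recognition methods in Computer Vision need to average subspaces. The Grassmann inductive Fréchet mean estimator (GiFME) of Chakraborty and Vemuri does this in one pass, but its output depends on the order of the data. We determine its worst-case distance from the Fréchet mean (FM) up to absolute constants.

Take $N\ge4$ points of $Grass(p,n)$, $n\ge\max(2p,3)$, within geodesic distance $r$ of their unique FM, and suppose that each geodesic used by GiFME is unique. The worst-case error has order $r^3$ for $r\le\pi/4$ and order $\min(\sqrt p,\ r\sqrt{\log N})$ for $r>\pi/4$. The constants do not deteriorate as $r$ decreases to $\pi/4$. The logarithmic upper bound comes from a weighted inequality whose best constant we find.

We also prove a rearrangement theorem. Draw independent samples from any density whose support contains a ball of radius greater than $\pi/4$. Then, almost surely, the outputs obtained by reordering the first $N$ samples become dense in the whole Grassmannian as $N\to\infty$. The radius $\pi/4$ is again sharp.

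## 1. Introduction

Image sets and video clips are often represented by subspaces, that is, by points of the Grassmann manifold $Grass(p,n)$. Their natural average is the Fréchet mean (FM), the minimizer of the sum of squared geodesic distances [1]. Chakraborty and Vemuri [6] replace this minimization by a recursion called GiFME. When the $k$th sample arrives, the estimate moves a fraction $1/k$ of the way towards it along a geodesic. In Euclidean space this gives the exact mean in every order. On a curved space it does not, and stored data often come in a far from random order. It is therefore natural to ask how large the error can be.

In non-positively curved spaces, where Sturm [15] proved a law of large numbers for this recursion, the squared distance is convex. Hence the $N$th estimate satisfies

$$d^2(M_N,\mathcal Z)\le\frac1N\sum_{k=1}^N d^2(\mathcal X_k,\mathcal Z)\tag{1}$$

for every point $\mathcal Z$ and every order. For positive definite matrices, inductive means are studied in [10], and the bias caused by the order in [11]. Under a positive upper curvature bound, Ohta and Pálfia [12] prove convergence, and Brunel and Serres [3] give finite sample bounds for independent data. Both confine the data to a small convex region.

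For a fixed sample in a fixed order, the closest result we know is the bound in Section 2.5 of [6]. It comes from the hemisphere case [14], and it says that the error is at most the largest distance $r$ from the FM to a sample. On the Grassmannian this holds by convexity for $r\le\pi/4$, the radius that appears in the consistency theorem of [6].

In this paper, we show how far this bound can be improved, for samples with a unique FM and unique update geodesics.

- Up to radius $\pi/4$, the error $r$ can be replaced by a multiple of $r^3$, and by nothing of smaller order.
- Beyond $\pi/4$, there is no bound in terms of $r$ alone. The worst error has order $r\sqrt{\log N}$ until it reaches the order of the diameter. The weights $1/N$ in Eq. 1 give way to weights of order $1/k$.
- For a random sample from a density whose support contains a ball of radius greater than $\pi/4$, the order alone can, asymptotically, produce any answer.

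The cubic order is what local curvature expansions [13] suggest, and our main contribution is the behavior beyond $\pi/4$. The upper bound there uses the double spectral expansion familiar from Klein's trace inequality [5]. The lower bound uses one principal angle, held near $\pi/2$, to carry the other angles across $\pi/4$. The rearrangement theorem uses the ODE method of stochastic approximation [2], and the control-theoretic idea of passing from approximate to exact steering through local accessibility [9]. Our examples choose the order of the data, so they do not contradict consistency for independent samples taken as they arrive.

Section 2 determines the worst-case error. Section 3 proves the rearrangement theorem, and Section 4 concludes.

## 2. The error of the inductive Fréchet mean on the Grassmann manifold

We first fix notation, then state three theorems and prove them. In this section, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

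### 2.1. Mathematical Preliminaries

By passing to orthogonal complements, we may assume $n\ge2p$. Let $\theta_1,\dots,\theta_p\in[0,\pi/2]$ be the principal angles between $\mathcal X,\mathcal Y\in Grass(p,n)$. The geodesic and chordal distances are

$$d(\mathcal X,\mathcal Y)=\Big(\sum_i\theta_i^2\Big)^{1/2},\qquad d_c(\mathcal X,\mathcal Y)=\Big(\sum_i\sin^2\theta_i\Big)^{1/2}.$$

Balls and the FM always refer to $d$. The largest principal angle is also a metric. The shortest geodesic $\Gamma(\mathcal X,\mathcal Y,t)$, $0\le t\le1$, is unique exactly when all $\theta_i<\pi/2$. Its initial velocity is $\mathrm{Log}_{\mathcal X}\mathcal Y$. The remaining $\mathcal Y$ form the cut locus of $\mathcal X$, a closed null set. We write $\Pi_{\mathcal X}$ for the orthogonal projector onto $\mathcal X$.

We use the following standard facts [7, 8, 16].

**(F1)** Any two points of $Grass(p,n)$ are direct sums of lines in $p$ mutually orthogonal *principal planes*, the two lines in the $i$th plane making the angle $\theta_i$. Principal angles and unique geodesics of orthogonal direct sums are computed summand by summand. In particular, adding a common summand embeds $Grass(p',n')$ in $Grass(p,n)$ when $p'\le p$ and $n'-p'\le n-p$.

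**(F2)** The sectional curvature lies in $[0,2]$ and the injectivity radius is $\pi/2$. Hence open balls of radius at most $\pi/4$ are convex. By continuity, a unique shortest geodesic between points of a closed ball of radius at most $\pi/4$ stays in that ball.

**(F3)** $Grass(2,4)$ is $(S^2\times S^2)/\pm$ with half the product metric. Suppose lifts of two points have spherical distances $\alpha$ and $\beta$ in the two factors, and put $s=(\alpha+\beta)/2$. Then the principal angles are $|\alpha-\beta|/2$ and $\min(s,\pi-s)$. If $\alpha+\beta<\pi$, the product of the two short arcs is the unique shortest geodesic.

### 2.2. The Worst-Case Error

GiFME [6] is the recursion

$$M_1=\mathcal X_1,\qquad M_k=\Gamma(M_{k-1},\mathcal X_k,1/k).$$

We call an ordered sample *admissible* if each of these geodesics is unique. For $k-1\le s\le k$, put $M(s)=\Gamma(M_{k-1},\mathcal X_k,1-(k-1)/s)$. Then $M(k)=M_k$, and

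$$s\,M'(s)=\mathrm{Log}_{M(s)}\mathcal X_k\qquad(k-1<s<k).\tag{2}$$

In particular, repeating one sample at steps $k+1,\dots,k'$ multiplies the distance to it by $k/k'$.

Let $E(N,r)$ be the supremum of $d(M_N,\mathcal X^*)$ over all admissible samples of size $N$ in $Grass(p,n)$ that have a unique FM $\mathcal X^*$ and satisfy $\max_k d(\mathcal X_k,\mathcal X^*)\le r$.

**Theorem 1. (Worst-case error)** *There are absolute constants $c,C>0$ such that, for all $p\ge1$, $n\ge\max(2p,3)$ and $N\ge4$,*

$$c\,r^3\le E(N,r)\le C\,r^3\qquad\text{if }0<r\le\pi/4,$$

$$c\min\big(\sqrt p,\ r\sqrt{\log N}\big)\le E(N,r)\le C\min\big(\sqrt p,\ r\sqrt{\log N}\big)\qquad\text{if }r>\pi/4.$$

The second line rests on the next two theorems. For $0\le\theta\le\pi/2$, define

$$h(\theta)=\inf_{0<u\le\pi/2}\frac{\sin^2(\theta+u)}{u},\qquad \lambda=\frac{\pi^2/4}{\int_0^{\pi/2}h(\theta)\,d\theta}\approx5.49.$$

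**Theorem 2. (A sharp weighted inequality)** *For every admissible sample and every $\mathcal Z\in Grass(p,n)$,*

$$d^2(M_N,\mathcal Z)\le\lambda\Big[2\,d^2(\mathcal X_1,\mathcal Z)+\sum_{k=2}^N d_c^2(\mathcal X_k,\mathcal Z)\log\frac{k}{k-1}\Big].\tag{3}$$

*For each $p$ and $n$, $\lambda$ is the smallest constant for which this holds for all $N$. In particular, samples within distance $r$ of $\mathcal Z$ give $d^2(M_N,\mathcal Z)\le\lambda r^2(2+\log N)$.*

**Theorem 3. (Two outliers suffice)** *There is an absolute constant $c_0\in(0,1]$ with the following property. For every $p$, every $\mathcal Z\in Grass(p,2p)$ and every $r_1\in(\pi/4,1]$, there is an infinite admissible sequence with*

$$d(\mathcal X_1,\mathcal Z)=d(\mathcal X_2,\mathcal Z)=r_1,\qquad d(\mathcal X_k,\mathcal Z)\le\tfrac34\quad(k\ge3),$$

*such that $d^2(M_k,\mathcal Z)\ge c_0\min(p,\log k)$ for all $k\ge2$.*

Since $3/4<\pi/4$, all samples after the second lie inside a convex ball.

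### 2.3. Proof of Theorem 2

We prove two lemmas. The first constructs a potential, and the second bounds its rate of increase.

The function $h$ is continuous on $(0,\pi/2]$. The choices $u=\theta$ and $u=\pi/2$ give $h(\theta)\le4\theta$ and $h(\theta)\le\frac2\pi\cos^2\theta$. So $h$ is continuous on $[0,\pi/2]$ and vanishes at both ends. Therefore

$$f(\theta)=\lambda\int_0^\theta h$$

extends to an even, $\pi$-periodic $C^1$ function on $\mathbf R$.

**Lemma 1.** *We have $\theta^2\le f(\theta)\le2\lambda\theta^2$ on $[0,\pi/2]$, and*

$$f'(\varphi)\,u\le\lambda\sin^2(\varphi+u)\qquad\text{for }|\varphi|,|u|\le\pi/2.\tag{4}$$

*Proof.* If $\varphi u\le0$, the left side of Eq. 4 is non-positive. Otherwise Eq. 4 is the definition of $h$. The upper bound on $f$ follows from $h(\theta)\le4\theta$.

For the lower bound, we show that $h(\theta)/\theta$ is non-increasing. Let $a>1$ and $0<a\theta\le\pi/2$. Let $u$ attain $h(\theta)$, and put $b=\min(a,\pi/(2u))\ge1$. Since $b(\theta+u)\le\pi$, concavity of the sine gives

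$$\frac{\sin^2(b\theta+bu)}{bu}\le b\,h(\theta)\le a\,h(\theta).$$

If $b=a$, the left side is at least $h(a\theta)$. If $b<a$, it equals $\frac2\pi\cos^2(b\theta)\ge\frac2\pi\cos^2(a\theta)\ge h(a\theta)$. Thus $h(a\theta)\le ah(\theta)$ in both cases.

It follows that $f(\theta)/\theta^2=\lambda\int_0^1 h(s\theta)\,\theta^{-1}ds$ is non-increasing. Its value at $\pi/2$ is $1$. ∎

Define $\Phi(M)=\sum_i f(\theta_i)$, where the $\theta_i$ are the principal angles between $M$ and $\mathcal Z$.

**Lemma 2.** *The function $\Phi$ is $C^1$. If $\mathcal X$ is off the cut locus of $M$, the derivative of $\Phi$ at $M$ along $\mathrm{Log}_M\mathcal X$ is at most $\lambda\,d_c^2(\mathcal X,\mathcal Z)$.*

*Proof.* Write $R_M=2\Pi_M-I$ and $U=R_MR_{\mathcal Z}$. By (F1), $U$ rotates the $j$th principal plane by $2\theta_j$ and fixes the complement of these planes. Hence

$$\Phi(M)=\tfrac12\operatorname{tr}F(U),\qquad F(e^{2i\varphi})=f(\varphi).$$

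Now apply (F1) to $M$ and $\mathcal X$. The reflection of $\Gamma(M,\mathcal X,t)$ is $e^{2itH}R_M$, where $H$ is Hermitian with eigenvalues $u_b\in[-\pi/2,\pi/2]$. Write the eigenvalues of $U$ as $e^{2i\varphi_a}$ with $|\varphi_a|\le\pi/2$. Choose orthonormal eigenbases $x_a$ of $U$ and $y_b$ of $H$ in $\mathbf C^n$, and put $w_{ab}=|\langle x_a,y_b\rangle|^2$. Then

$$\frac{d}{dt}\Big|_{t=0}\ \tfrac12\operatorname{tr}F(e^{2itH}U)=\tfrac12\sum_{a,b}w_{ab}\,f'(\varphi_a)\,u_b.\tag{5}$$

For $F(z)=z^m$ with $m\in\mathbf Z$, Eq. 5 follows from cyclicity of the trace. Approximating $f$ in $C^1$ by trigonometric polynomials proves it for our $f$, and also shows that $\Phi$ is $C^1$.

On the other hand, $R_{\mathcal X}R_{\mathcal Z}=e^{2iH}U$. Therefore

$$d_c^2(\mathcal X,\mathcal Z)=\tfrac14\operatorname{Re}\operatorname{tr}(I-e^{2iH}U)=\tfrac12\sum_{a,b}w_{ab}\sin^2(\varphi_a+u_b).\tag{6}$$

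Comparing Eqs. 5 and 6 term by term with Eq. 4 proves the lemma. ∎

*Proof of Theorem 2.* By Eq. 2 and Lemma 2,

$$\Phi(M_k)-\Phi(M_{k-1})\le\lambda\,d_c^2(\mathcal X_k,\mathcal Z)\log\frac{k}{k-1}.$$

Summing over $k$ and using Lemma 1 gives Eq. 3.

For sharpness, it suffices by (F1) to work on $Grass(1,2)=\mathbf R/\pi\mathbf Z$ with $\mathcal Z=0$. Define $h_\varepsilon$ as $h$, but with $u$ restricted to $[\varepsilon,\pi/2-\varepsilon]$. Begin with $k_0$ copies of $0$. Afterwards, when the estimate is at $\theta$, feed the sample $\theta+u$, where $u$ attains $h_\varepsilon(\theta)$. Stop when the estimate reaches or passes $\pi/2$.

Step $k$ advances the estimate by $\Delta\theta=u/k$. It adds $(1+O(1/k_0))\,h_\varepsilon(\theta)\Delta\theta$ to the bracket in Eq. 3. As $k_0\to\infty$, the bracket therefore tends to $\int_0^{\pi/2}h_\varepsilon$, and the left side tends to $\pi^2/4$. Finally, $h_\varepsilon$ decreases to $h$ as $\varepsilon\to0$. ∎

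### 2.4. Proof of Theorem 3

We build $\mathcal X_k$ as a direct sum adapted to the principal planes of $M_{k-1}$ and $\mathcal Z$. By (F1), the summands evolve separately during that step. In each plane, angles are measured from the line of $\mathcal Z$, oriented so that the line of $M_{k-1}$ is at $\theta\in[0,\pi/2]$.

We call $\delta=\pi/2-\theta$ the *deficit*. An angle is *parked* at time $k$ if its deficit is at most $\pi/(2k)$. Fix $0<\kappa\le10^{-3}/\sqrt p$. There are three moves.

**Move A**, for $\theta\le0.7$. Feed the line at angle $0.74$. Then $\theta$ increases by at least $0.04/k$.

**Move B**, for $\theta\ge\pi/4$. Feed the line at angle $\theta+\pi/2-\kappa$. Its distance from the line of $\mathcal Z$ is only $\delta+\kappa$. The geodesic is unique, and the new deficit is

$$\big|\delta-(\pi/2-\kappa)/k\big|\le\max\big(\delta-1/k,\ \pi/(2k)\big).$$

So the angle gains at least $1/k$ or becomes parked. For $k\ge3$ we have $\frac{\pi}{2(k-1)}-\frac1k\le\frac\pi{2k}$, so a parked angle stays parked.

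The third move bridges the gap between the first two.

**Lemma 3. (Move C)** *Let $k$ exceed a suitable absolute constant. Suppose that, at time $k-1$, one angle is parked and another angle $\theta$ lies in $(0.7,0.85)$. In the sum of their principal planes, there is an admissible two-dimensional sample within distance $0.743$ of the corresponding summand of $\mathcal Z$. It keeps the first angle parked and increases $\theta$ by at least $0.04/k$.*

*Proof.* Let $\delta$ be the deficit of the parked angle. Use (F3) on this copy of $\mathbf R^4$. Changing one lift replaces $s$ by $\pi-s$. So we can choose lifts $(z_1,z_2)$ of $\mathcal Z$ and $(m_1,m_2)$ of $M_{k-1}$ whose spherical distances are

$$\alpha=\pi/2+\delta+\theta,\qquad\beta=\pi/2+\delta-\theta.$$

Define the sample $(x_1,x_2)$ as follows.

- To reach $x_1$, travel a distance $\pi/2+\theta$ from $m_1$, at the angle $\arccos(1/4)$ to the direction of $z_1$.
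- To reach $x_2$, travel a distance $\pi/2-\theta-\kappa$ from $m_2$ straight towards $z_2$.

The two lengths add up to $\pi-\kappa$, so the product geodesic is the unique shortest one.

When $\delta=0$, the spherical law of cosines gives $\langle x_1,z_1\rangle=1-\frac34\cos^2\theta>\frac12$. In general, therefore, $x_1$ is within $\pi/3+\delta$ of $z_1$. Also, $x_2$ is at distance $\delta+\kappa$ from $z_2$. The sample is thus within $\pi/(3\sqrt2)+2\delta+\kappa\le0.743$ of the summand of $\mathcal Z$ for large $k$.

Since $\alpha$ and $\beta$ are bounded away from $0$ and $\pi$, the new distances are

$$\alpha'=\alpha-\frac{\pi/2+\theta}{4k}+O(k^{-2}),\qquad\beta'=\beta-\frac{\pi/2-\theta-\kappa}{k}.$$

Consequently,

$$\frac{\alpha'-\beta'}2=\theta+\frac{3\pi/8-5\theta/4-\kappa}{2k}+O(k^{-2}),$$

$$\frac{\alpha'+\beta'}2=\frac\pi2+\delta-\frac{5\pi/8-3\theta/4-\kappa}{2k}+O(k^{-2}).$$

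In the first line, the coefficient of $1/k$ exceeds $0.057$, which gives the increase of $\theta$. By the second line, the new deficit is $|\delta-w/k|$ for some $w\in[1/2,1]$. Since $\delta\le\pi/(2(k-1))$, this is at most $\pi/(2k)$ for large $k$. ∎

*Proof of Theorem 3.* Let $\mathcal X_1$ and $\mathcal X_2$ differ from $\mathcal Z$ in a single plane, where they lie at angles $r_1$ and $-r_1$. Since $r_1>\pi/4$, the shortest geodesic between them passes through the angle $\pi/2$. So $M_2$ has one angle equal to $\pi/2$, and its other angles are $0$.

Let $k_0$ be a large absolute constant. Up to step $k_0$, apply Move B to the first angle and feed the line of $\mathcal Z$ in all other planes. These samples are within $\pi/6+\kappa$ of $\mathcal Z$.

After step $k_0$, activate the other angles one at a time. To the active angle $\theta$, apply:

- Move A while $\theta\le0.7$;
- Move C, jointly with the first angle, while $0.7<\theta<0.85$;
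- Move B once $\theta\ge0.85$.

When it becomes parked, activate the next angle. Every parked angle not taking part in Move C receives Move B. In the planes not yet activated, feed the line of $\mathcal Z$.

At most $\min(k,p)$ angles are parked. Hence, if $k_0$ is large enough, every $k>k_0$ satisfies

$$d^2(\mathcal X_k,\mathcal Z)\le0.743^2+\Big(\frac{\pi\sqrt k}{2(k-1)}+10^{-3}\Big)^2\le\frac9{16}.$$

The active angle gains at least $0.04/k$ at step $k$ until it is parked. So an angle activated at time $k$ is parked by time $Ck$. At time $k\ge2$, at least $c\min(p,\log k)$ angles are therefore parked, and each is at least $\pi/4$. ∎

The same results determine how well GiFME minimizes the cost $J(\mathcal Y)=\sum_k d^2(\mathcal Y,\mathcal X_k)$. In non-positive curvature, Eq. 1 gives $J(M_N)\le4\min J$.

**Corollary 1.** *On every $Grass(p,n)$, the supremum of $J(M_N)/\min J$ over non-constant admissible samples of size $N\ge2$ lies between $cN$ and $4\lambda N+2$.*

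*Proof.* With $\mathcal Z$ an FM, Eq. 3 gives $d^2(M_N,\mathcal Z)\le2\lambda\min J$. The upper bound follows from $J(M_N)\le2J(\mathcal Z)+2Nd^2(M_N,\mathcal Z)$.

For the lower bound, take the sequence just constructed with $p=1$ and $\kappa\le1/N$, and embed it by (F1). Its $k$th term is within $O(1/k)$ of $\mathcal Z$ for $k\le N$, so $J(\mathcal Z)=O(1)$. But $d(M_N,\mathcal Z)\ge\pi/4$, so $\sqrt{J(M_N)}\ge\frac\pi4\sqrt N-O(1)$. For bounded $N$, the ratio is at least $1$. ∎

### 2.5. Proof of Theorem 1

We need three more lemmas. The first identifies the FM in our examples.

**Lemma 4.** *Let $\vartheta_k<\pi/2$ be the largest principal angle between $\mathcal X_k$ and $\mathcal Z$. Suppose that*

$$\sum_k\mathrm{Log}_{\mathcal Z}\mathcal X_k=0\qquad\text{and}\qquad\sum_k2\vartheta_k\cot2\vartheta_k>0,$$

*where a term with $\vartheta_k=0$ equals $1$. Then $\mathcal Z$ is the unique FM.*

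*Proof.* The function $G(s)=\arcsin^2\sqrt s$ has non-negative Taylor coefficients, so it is convex on $[0,1]$. If $X$ is an orthonormal basis of $\mathcal X_k$, then

$$d^2(\mathcal Y,\mathcal X_k)=\operatorname{tr}G(I-X^T\Pi_{\mathcal Y}X).$$

The trace of a convex function of a symmetric matrix is convex [5]. Its supporting hyperplane at $\Pi_{\mathcal Z}$ gives

$$d^2(\mathcal Y,\mathcal X_k)\ge d^2(\mathcal Z,\mathcal X_k)-\operatorname{tr}W_k(\Pi_{\mathcal Y}-\Pi_{\mathcal Z}),\qquad W_k=\sum_i\frac{\theta_i}{\sin\theta_i\cos\theta_i}\,x_ix_i^T.$$

Here $\theta_i$ and $x_i$ are the principal angles and principal vectors of $\mathcal X_k$ relative to $\mathcal Z$.

Split $\mathbf R^n=\mathcal Z\oplus\mathcal Z^\perp$. The off-diagonal block of $W_k$ represents $\mathrm{Log}_{\mathcal Z}\mathcal X_k$, so these blocks sum to zero. The first diagonal block of $W_k$ is at least $(\vartheta_k\cot\vartheta_k)I$, and the second is at most $(\vartheta_k\tan\vartheta_k)I$.

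The diagonal blocks of $\Pi_{\mathcal Y}-\Pi_{\mathcal Z}$ are $-A$ and $B$, where $A$ and $B$ are positive semidefinite with trace $d_c^2(\mathcal Y,\mathcal Z)$. Since $\cot\vartheta-\tan\vartheta=2\cot2\vartheta$, we obtain

$$J(\mathcal Y)-J(\mathcal Z)\ge d_c^2(\mathcal Y,\mathcal Z)\sum_k2\vartheta_k\cot2\vartheta_k.\qquad∎$$

**Lemma 5.** *If $r\le\pi/4$, then $E(N,r)\le Cr^3$.*

*Proof.* Let $\mathcal Z$ be the FM. By (F2), the path $M(s)$ stays within $r$ of $\mathcal Z$. Identify subspaces with their projectors, and measure errors in the Frobenius norm. For $D=\Pi_{\mathcal X}-\Pi_M$, a computation in each principal plane gives

$$\mathrm{Log}_M\mathcal X=D+R_MD^2+O\big(d^3(M,\mathcal X)\big).\tag{7}$$

Indeed, both $\mathrm{Log}_M\mathcal X$ and $D+R_MD^2$ have zero diagonal there, and their off-diagonal entries are $\theta$ and $\sin\theta\cos\theta$.

Define the linear map $z(A)=(I-\Pi_{\mathcal Z})A\Pi_{\mathcal Z}$. The matrix $R_MD^2$ commutes with $\Pi_M$. So, for $M$ and $\mathcal X$ in the ball,

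$$\|z(R_MD^2)\|\le2\|\Pi_M-\Pi_{\mathcal Z}\|\,\|D^2\|=O(r^3).$$

Eqs. 2 and 7 now give $\frac d{ds}\big[s\,z(M(s))\big]=z(\mathcal X_k)+O(r^3)$. Integrating, and using Eq. 7 at $\mathcal Z$, we get

$$z(M_N)=\frac1N\sum_kz(\mathcal X_k)+O(r^3)=z\Big(\frac1N\sum_k\mathrm{Log}_{\mathcal Z}\mathcal X_k\Big)+O(r^3).$$

The last sum vanishes because $\mathcal Z$ is the FM. Finally, the angles of $M_N$ are at most $\pi/4$, so $\|z(M_N)\|^2=\sum_i\sin^2\theta_i\cos^2\theta_i\ge\frac4{\pi^2}d^2(M_N,\mathcal Z)$. ∎

**Lemma 6.** *Under the hypotheses of Theorem 1, $E(N,r)\ge cr^3$ for $r\le\pi/4$, and $E(N,r)\ge c\min(r,\sqrt p)$ for $r>\pi/4$.*

*Proof.* Work in $Grass(1,3)$, with polar coordinates about $\mathcal Z$, and let $0<\rho\le1/2$. Put $\mathcal A_\pm=(\rho,\pm\pi/3)$, $\mathcal B=(\rho/2,\pi)$ and $m=\lfloor N/4\rfloor$. Feed $m$ copies of $\mathcal A_+$, then $m$ of $\mathcal A_-$, then $2m$ of $\mathcal B$, and finally $N-4m$ of $\mathcal Z$. The sample is admissible by (F2), and $\mathcal Z$ is its unique FM by Lemma 4.

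The estimate $M_{2m}$ is the midpoint of $\mathcal A_\pm$, namely $(\arctan(\frac12\tan\rho),0)$. Hence

$$d(M_N,\mathcal Z)=\frac{2m}N\Big(\arctan\big(\tfrac12\tan\rho\big)-\frac\rho2\Big)\ge c\rho^3,$$

because the derivative of the bracket is $2/(4-3\sin^2\rho)-\frac12\ge\frac38\sin^2\rho$.

For $r\le\pi/4$, take $\rho=r/2$. For $r>\pi/4$, take $\rho=1/2$ and form the direct sum of $L=\min(\lfloor4r^2\rfloor,\max(1,\lfloor p/2\rfloor))$ copies. This multiplies all distances by $\sqrt L$. In both cases the example embeds in $Grass(p,n)$ by (F1), and Lemma 4 applies there. ∎

*Proof of Theorem 1.* Lemmas 5 and 6 settle $r\le\pi/4$. Let $r>\pi/4$. The upper bound follows from Theorem 2 and the diameter $\frac\pi2\sqrt p$.

For the lower bound, put $q=\lceil9/c_0\rceil$ and $K=\lfloor N/8\rfloor$. If $p<q$ or $K<e^q$, Lemma 6 suffices. Otherwise set

$$r_1=\min(r,1),\qquad L=\min\big(\lfloor r^2/r_1^2\rfloor,\lfloor p/q\rfloor\big)\ge1,\qquad p'=\lfloor p/L\rfloor\ge q.$$

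Take the first $K$ terms of the sequence of Theorem 3 in $Grass(p',2p')$. Form the direct sum of $L$ copies and embed it in $Grass(p,n)$. The samples lie within $R=r_1\sqrt L\le r$ of $\mathcal Z$, and their principal angles with $\mathcal Z$ are at most $1$. Moreover,

$$d(M_K,\mathcal Z)\ge\Delta:=\sqrt{c_0L\min(p',\log K)}\ge3\sqrt L.$$

The map $\mathcal X_K\mapsto M_K$ is open, and $\mathcal X_K$ satisfies the radius and angle bounds strictly. After a small perturbation of $\mathcal X_K$, we may assume that $M_K$ is off the cut locus of $\mathcal Z$ and that $d(M_K,\mathcal Z)\ge\Delta-\sqrt L$.

Now append $N-2K$ copies of $\mathcal Z$, followed by the reflected samples $R_{\mathcal Z}\mathcal X_1,\dots,R_{\mathcal Z}\mathcal X_K$. The logarithms at $\mathcal Z$ cancel in pairs. Also, $2\vartheta\cot2\vartheta>-1$ for $\vartheta\le1$, and $N-2K\ge6K$. By Lemma 4, $\mathcal Z$ is the unique FM.

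The sample is admissible. At time $N-K$, the largest angle between the estimate and $\mathcal Z$ is at most $\frac\pi2K/(N-K)$. Each of the last $K$ steps changes it by at most $\frac\pi2/(N-K)$. So it stays at most $\pi/7$, and $\pi/7+1<\pi/2$.

Write $d_k=d(M_k,\mathcal Z)$. Then $d_{N-K}=Kd_K/(N-K)$. The triangle inequality gives $d_k+R\ge(1-1/k)(d_{k-1}+R)$ at every step. Applying this to the last $K$ steps,

$$d_N\ge\frac KN(d_K-R)\ge\frac{\Delta-2\sqrt L}{16}\ge\frac\Delta{48}.$$

Finally, $Lp'\ge p/2$, $L\ge\frac12\min(r^2,p/q)$ and $\log K\ge\max(q,c\log N)$. Hence $\Delta^2\ge c\min(p,r^2\log N)$. ∎

## 3. Reordering a Random Sample

The examples above were designed. We now let the data be random and choose only their order.

**Theorem 4. (Rearrangement)** *Let $\mathcal X_1,\mathcal X_2,\dots$ be independent samples from a distribution $P$ on $Grass(p,n)$ that has a density with respect to the Riemannian volume. Let $M_N^\sigma$ be the output of GiFME on the first $N$ samples, taken in the order $\sigma$.*

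*(a) If the support of $P$ contains a ball of radius greater than $\pi/4$, then almost surely*

$$\max_{\mathcal Y\in Grass(p,n)}\ \min_\sigma\ d(M_N^\sigma,\mathcal Y)\longrightarrow0\qquad(N\to\infty).$$

*(b) If the support lies in a closed ball of radius at most $\pi/4$, then almost surely every $M_N^\sigma$ lies in that ball.*

Part (a) applies, for instance, to the image under the exponential map of a non-degenerate Gaussian, however small its variance. Log-Normal distributions of this kind are used for the synthetic data in [6].

The statement is asymptotic. By Theorem 2, data in a ball of radius $r$ can produce an output at distance $\sqrt p$ from its center only if $\log N\ge p/(\lambda r^2)-2$.

### 3.1. Proof of Theorem 4

Constants may now depend on $p$, $n$ and the objects fixed in the proof, but not on $N$. We first prove three lemmas.

**Lemma 7.** *If $r>\pi/4$, the outputs of finite admissible samples from the ball $B(\mathcal Z,r)$ are dense in $Grass(p,n)$.*

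*Proof.* It suffices to approximate a subspace $\mathcal Y$ whose angles $y_i$ with $\mathcal Z$ lie in $(0,\pi/2)$. All our samples are direct sums of lines in the principal planes of $\mathcal Y$ and $\mathcal Z$.

Fix $r_1\in(\pi/4,\min(r,1))$, and begin with $k_0$ copies of $\mathcal Z$. Treat the planes one at a time, feeding the line of $\mathcal Z$ in those not yet treated. In the active plane, feed the angle $r_1$ until the estimate passes $\pi/4$, and use Move B from then on. Once the angle is parked, go on to the next plane.

For small $\kappa$, the active line is within $r_1$ of the line of $\mathcal Z$. Each other line is within $\pi/(2k_0)+\kappa$. So the samples lie in the ball if $k_0$ is large and $\kappa$ is small. After finitely many steps, all angles are parked.

Choose a small $\eta>0$ and then a large $m$. Orient plane $i$ so that the line of $\mathcal Y$ is at $+y_i$. After step $k_i=\lfloor2y_im/\pi\rfloor$, stop using Move B in that plane and feed the line at angle $\eta$. At time $k_i$ the estimate is at $\pi/2+O(1/m)$, so it descends towards $\eta$ along a unique geodesic. At time $m$ it is at

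$$\eta+\frac{k_i}m\Big(\frac\pi2-\eta\Big)+O(1/m)=y_i+O(\eta)+O(1/m).\qquad∎$$

For a distribution $\nu$ with a density, put $v_\nu(M)=\int\mathrm{Log}_M\mathcal X\,d\nu(\mathcal X)$. This vector field is continuous by dominated convergence.

**Lemma 8.** *If $\nu$ has a bounded density, then $v_\nu$ is Lipschitz.*

*Proof.* We have $v_\nu=-\nabla F_\nu$, where $F_\nu=\frac12\int d^2(\cdot,\mathcal X)\,d\nu(\mathcal X)$. In non-negative curvature, $\frac12d^2(\gamma(t),\mathcal X)-\frac12t^2$ is concave along every unit speed geodesic $\gamma$, by Toponogov's theorem [7]. So $F_\mu$ is semiconcave for every finite positive measure $\mu$.

Let $\nu\le\Lambda\,\mathrm{vol}$. By homogeneity, $F_{\mathrm{vol}}$ is constant. Hence $-F_\nu$ differs by a constant from $F_{\Lambda\mathrm{vol}-\nu}$, and is semiconcave too. A function that is both semiconcave and semiconvex has a Lipschitz gradient [4]. ∎

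Write $\phi_w^\tau$ for the flow of a Lipschitz vector field $w$. The next lemma is a standard estimate of the ODE method [2].

**Lemma 9.** *Fix $a,L>0$, and let $aN\le k_0<k_1\le N$. Let $w$ be a vector field, known at step $k_0$, whose norm and Lipschitz constant are at most $L$. Put $\gamma_k=\phi_w^{\log(k/k_0)}(M_{k_0})$. For $k_0<k\le k_1$, suppose that $\mathrm{Log}_{M_{k-1}}\mathcal X_k$ has conditional mean $w(M_{k-1})$ given the past whenever $d(M_{k-1},\gamma_{k-1})<a$. Then, for large $N$,*

$$\Pr\big[d(M_{k_1},\gamma_{k_1})>CN^{-1/3}\big]\le Ce^{-cN^{1/3}}.$$

*Proof.* Identify subspaces with projectors, and stop when $d(M_k,\gamma_k)\ge a$ for the first time. Until then,

$$M_k=M_{k-1}+\frac{w(M_{k-1})+\xi_k}{k}+O(N^{-2}),$$

where the $\xi_k$ are bounded martingale differences. The sequence $\gamma_k$ satisfies the same recursion without $\xi_k$.

By Azuma's inequality, all partial sums of $\xi_k/k$ have norm at most $N^{-1/3}$, except with the stated probability. Gronwall's inequality then gives $d(M_k,\gamma_k)\le CN^{-1/3}$ up to and including the stopping time. For large $N$ this is less than $a$, so stopping does not occur. ∎

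*Proof of Theorem 4.* Cut loci are null sets, so almost surely every ordering is admissible. Part (b) follows from (F2). For part (a), we steer the estimate with a small fraction of the data and then let the bulk of the data carry it to the target.

*Step 1: exact local steering.* Fix $\mathcal W_0\in Grass(p,n)$. Choose $p(n-p)+1$ points of the support, off the cut locus of $\mathcal W_0$, whose logarithms at $\mathcal W_0$ are affinely independent. Let the measures $\nu_j$ be $P$ conditioned on small balls about these points.

Work in a chart centered at $\mathcal W_0$. By continuity, there are a coordinate ball $U$ about $0$, a vector $w_0$ and $\eta>0$ such that

$$\operatorname{conv}\{v_{\nu_j}(M)\}_j\supset B(w_0,\eta)\qquad\text{for all }M\in U.$$

Choose $T>0$ so small that the open balls $A=B(-Tw_0,\eta T/2)$ and $A'=B(0,\eta T/2)$ lie in $\frac12U$. Any point of $A$ is joined to any point of $A'$ in time $T$ by a constant velocity belonging to $B(w_0,\eta)$.

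*Step 2: reaching $A$.* By Lemma 7, some admissible sample $\mathcal V_1,\dots,\mathcal V_m$ from the support has its output in $A$. Replace each $\mathcal V_i$ by a block of $\ell$ arbitrary points within $\rho$ of it. If $\rho$ is small enough, the output remains in $A$, for every $\ell$.

To see this, note that the first block ends within $\rho$ of $\mathcal V_1$ by (F2). After rescaling $s$ by $\ell$, both paths satisfy Eq. 2 on $[1,m]$, with targets at most $\rho$ apart. The original path stays a positive distance from the cut locus of its current target, so $\mathrm{Log}$ is smooth nearby. Gronwall's inequality bounds the distance between the paths by $C\rho$.

Let $\mu_i$ be $P$ conditioned on $B(\mathcal V_i,\rho)$.

*Step 3: sorting the data into bins.* Finitely many of the sets $A'$ cover the Grassmannian. List all the associated measures $\nu_j$ and $\mu_i$ as $\pi_1,\dots,\pi_Q$. Each is at most $\Lambda P$, for some $\Lambda\ge1$.

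Fix $\varepsilon\in(0,1/4)$. By conditioning $P$ on a set where its density is bounded, we obtain a distribution $\nu$ with bounded density and $(1-\varepsilon)\nu\le(1-\varepsilon/2)P$. With $b=\varepsilon/(2Q\Lambda)$,

$$(1-\varepsilon)\nu+b\sum_{j=1}^Q\pi_j\le P.$$

Put each sample independently into bin $0$ with probability $(1-\varepsilon)\,d\nu/dP$, and into bin $j$ with probability $b\,d\pi_j/dP$. Otherwise set it aside. Given these labels, the samples are independent, with law $\nu$ in bin $0$ and law $\pi_j$ in bin $j$.

Except with exponentially small probability, bin $0$ has at least $(1-2\varepsilon)N$ samples and every other bin has at least $bN/2$. We condition on such labels, and always draw from a bin in the original order.

*Step 4: the ordering.* Fix a target $\mathcal Y$. By Lemma 8, we can run the flow of $v_\nu$ backwards. Put

$$\mathcal W=\phi_{v_\nu}^{-\tau}(\mathcal Y),\qquad\tau=\log\frac{2(1-2\varepsilon)}b.$$

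Choose a set $A'$ of the cover that contains $\mathcal W$, with its associated $A$, $T$ and $m$. Feed the samples in four stages.

1. Feed $\ell=\lfloor e^{-T}bN/(2m)\rfloor$ samples from each of the bins of $\mu_1,\dots,\mu_m$, in turn. By Step 2, $M_{m\ell}\in A$.
2. In the chart, put $w=(\mathcal W-M_{m\ell})/T$. Until step $\lfloor bN/2\rfloor$, choose among the bins of the $\nu_j$ at random, with probabilities that make the mean velocity equal to $w$. Step 1 allows this while the estimate is in $U$; outside $U$, choose any of these bins. Apply Lemma 9, extending $w$ by a cutoff. The estimate ends within $O(N^{-1/3})$ of $\mathcal W$.
3. Feed samples from bin $0$ until step $\lfloor(1-2\varepsilon)N\rfloor$. By Lemmas 8 and 9, the estimate ends within $O(N^{-1/3})$ of $\phi_{v_\nu}^\tau(\mathcal W)=\mathcal Y$.
4. Feed all remaining samples. There are at most $2\varepsilon N+1$ of them, and each moves the estimate by at most $\pi\sqrt p/N$.

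No bin runs out, because the first two stages use at most $bN/2$ samples in total. The failure probabilities are summable in $N$. By the Borel–Cantelli lemma, almost surely

$$\limsup_{N\to\infty}\ \min_\sigma d(M_N^\sigma,\mathcal Y)\le2\pi\varepsilon\sqrt p.$$

This event does not involve the auxiliary random choices. Let $\varepsilon\to0$ along a sequence, and let $\mathcal Y$ range over a countable dense set. The function $\mathcal Y\mapsto\min_\sigma d(M_N^\sigma,\mathcal Y)$ is $1$-Lipschitz on a compact space, so the convergence is uniform. ∎

## 4. Conclusions

We have determined, up to absolute constants, the worst-case error of GiFME on admissible samples with a unique FM. The main findings are the following. (i) The finite sample bound of [6] improves from $r$ to order $r^3$ for $r\le\pi/4$, and this order is optimal. (ii) For every larger radius, the worst error has order $\min(\sqrt p,r\sqrt{\log N})$, and the weighted inequality behind the upper bound has best constant $\lambda$. (iii) For a density whose support contains a ball of radius greater than $\pi/4$, reordering a large sample brings the output arbitrarily close to any subspace.

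We have not optimized the constants in the lower bounds. Two questions remain open: the exact coefficient of $\sqrt{\log N}$ as a function of $r$ when $p$ is unrestricted, and the smallest radius that can replace $3/4$ in Theorem 3.

## References

[1] B. Afsari. Riemannian $L^p$ center of mass: Existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139(2):655–673, 2011.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.

[3] V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

[4] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[5] E. Carlen. Trace inequalities and quantum entropy: An introductory course. *Contemporary Mathematics*, 529:73–140, 2010.

[6] R. Chakraborty and B. C. Vemuri. Recursive Fréchet mean computation on the Grassmannian and its applications to computer vision. In *ICCV*, 2015.

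[7] J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

[8] J. H. Conway, R. H. Hardin, and N. J. A. Sloane. Packing lines, planes, etc.: Packings in Grassmannian spaces. *Experimental Mathematics*, 5(2):139–159, 1996.

[9] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12:43–52, 1974.

[10] Y. Lim and M. Pálfia. Weighted inductive means. *Linear Algebra Appl.*, 453:59–83, 2014.

[11] E. M. Massart, J. M. Hendrickx, and P.-A. Absil. Matrix geometric means based on shuffled inductive sequences. *Linear Algebra Appl.*, 542:334–359, 2018.

[12] S. Ohta and M. Pálfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calc. Var. Partial Differential Equations*, 54:1591–1610, 2015.

[13] X. Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds: A non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418, 2019.

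[14] H. Salehian, R. Chakraborty, E. Ofori, D. Vaillancourt, and B. C. Vemuri. An efficient recursive estimator of the Fréchet mean on a hypersphere with applications to medical image analysis. In *Mathematical Foundations of Computational Anatomy*, 2015.

[15] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.

[16] Y.-C. Wong. Differential geometry of Grassmann manifolds. *Proc. Nat. Acad. Sci. USA*, 57:589–594, 1967; Sectional curvatures of Grassmann manifolds. *Ibid.*, 60:75–79, 1968.
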